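# MATCHING THE LIKELIHOOD OF SPHERICAL MIXTURES ON ARBITRARY BOUNDED DATA IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Given observations from an arbitrary distribution with bounded support in $\mathbb R^p$, we compute a density whose expected log-likelihood is at least that of the best mixture of $k$ spherical normal laws, minus $\varepsilon$. Time and sample size are $N^{O(\log N)}$, where $N$ bounds $k$, $p$, $1/\varepsilon$ and the logarithmic range of the data, locations and scales. The distribution need not resemble a mixture, and the density returned is in general not a mixture of the given type. For fixed $\varepsilon$ the same holds, still at quasi-polynomial cost, for mixtures of bounded spherical unimodal densities with unknown profiles.

Consequences are drawn for generalized trimmed $k$-means, for robust density estimation and for tolerance zones with many clusters.

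*Key words and phrases.* Trimmed $k$-means, spherical mixtures, maximum likelihood, misspecification, improper learning, tolerance zones.

## 1. Introduction.

García-Escudero, Gordaliza and Matrán [G-G-M (1999)] studied the generalized trimmed $k$-means of Cuesta-Albertos, Gordaliza and Matrán (1997). For a distribution $P$ on $\mathbb R^p$ and a penalty function $\Phi$, these minimize

$$V_\Phi^\tau(M)=\frac1{1-\alpha}\int\tau(x)\,\Phi\Big(\min_{i\le k}\|x-c_i\|\Big)\,dP(x)\tag{1}$$

over sets $M=\{c_1,\dots,c_k\}$ and trimming functions $\tau:\mathbb R^p\to[0,1]$ with $\int\tau\,dP=1-\alpha$.

Besides proving a central limit theorem for fixed $k$ and $p$, G-G-M (1999) indicated what the method is for. When $\Phi$ is the negative log-likelihood of a spherical law, it fits a mixture of such laws to data that need not follow the model. It also yields tolerance zones, which for suitable $k$ they related to highest density regions. They computed the fit by simulated annealing, without a guarantee.

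We ask whether a fit of this quality can actually be attained when $k$ and $p$ are both large. Optimal parameters are out of reach, since maximum likelihood for spherical normal mixtures is NP-hard [Tosh and Dasgupta (2018)]. For prediction and for tolerance zones, however, any density that performs equally well will do.

Let $N$ bound $k$, $p$ and $1/\varepsilon$, and let $P$ be any distribution on the ball of radius $e^N$. With $N^{O(\log N)}$ observations and operations we compute $\hat g\ge0$, of integral at most 1, such that with high probability

$$\int\log\hat g\,dP\ \ge\ \sup_g\int\log g\,dP-\varepsilon .\tag{2}$$

The supremum is over all mixtures of $k$ spherical normal laws with centers in that ball and standard deviations in $[e^{-N},e^N]$. At cost $N^{O(\varepsilon^{-2}\log^4N)}$, the components may be any spherical unimodal densities bounded by $e^N$, each with its own unknown profile. There is no condition on separation or on the weights. The error in (2) is additive, although the log-likelihoods themselves are typically of order $p$.

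Earlier algorithms that avoid exponential dependence on both $k$ and $p$ rely on normal components being present in the data. Diakonikolas and Kane (2020) estimate the density of a mixture with identity covariances in time polynomial in $p$ and $(k/\varepsilon)^{\log^2k}$. Diakonikolas and Kane (2025) reach polynomial time when all means lie in a ball of radius $O(\sqrt{\log k})$. List-decoding locates a small normal subpopulation among arbitrary outliers [Diakonikolas, Kane and Stewart (2018), Kothari, Steinhardt and Steurer (2018)]. The recent preprint arXiv:2612.38154 combines list-decoding with the fitting of positive semidefinite models. It learns normal mixtures in quasi-polynomial time, even with unknown well-conditioned covariances. Our final fitting step is of the same kind.

For arbitrary $P$, the closest work is that of Gao, Shan, Srinivas and Vijayaraghavan (2025). For fixed $k$ and fixed slack in coverage, they compute in polynomial time a region whose volume is within a factor $\exp(p^{1/2+o(1)})$ of that of the best union of $k$ balls. From them comes the idea that an obstacle to locating a center can be bypassed by leaving the model class. To our knowledge, (2) was not known at any cost subexponential in both $k$ and $p$.

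The difficulty is that nothing in the data need reveal the centers of the best mixture. Our answer is a dichotomy. Around a trial point $\mu$ we fit two seminorms by convex programming. One defines a function $q_\mu$ of integral at most 1, and the gradient of the other defines a map $T_\mu$. For any distant center $c$ and nearly every observation $x$, either $q_\mu(x)$ already far exceeds the normal density centered at $c$, or $T_\mu(x)$ is twenty times closer to $c$ than $\mu$ is. Thus each center is either found or not needed.

Section 2 collects the tools. The dichotomy is proved in Section 3.1 and iterated in Section 3.2. Section 4 contains the main theorem, which requires no assumption on $P$. In Section 5 we derive (2) and the other applications.

## 2. Notation and preliminaries.

$P$ is an arbitrary Borel probability on $\mathbb R^p$, available through independent draws. Every step of an algorithm uses fresh observations. We write $\varphi_c$ for the normal density with mean $c$ and identity covariance, and $B(c,r)$ for the closed ball. A *subdensity* is a nonnegative function with integral at most 1; normalizing it can only increase its likelihood. All constants in $O(\cdot)$ are absolute.

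The *cost* of an algorithm counts observations and operations on real numbers (arithmetic, comparisons, $\exp$ and $\log$). When the output is a function, the stated cost also covers its evaluation at any given point.

DEFINITION 1. Let $N\ge\max(k,p,2)$ be an integer. The class $\mathcal N$ consists of the mixtures of at most $k$ normal densities with means $c_i\in B(0,e^N)$ and covariances $\sigma_i^2I$, where $e^{-N}\le\sigma_i\le e^N$. The class $\mathcal S$ consists of the subdensities

$$g(x)=\sum_{i=1}^kh_i(\|x-c_i\|),\qquad c_i\in B(0,e^N),$$

where each $h_i:[0,\infty)\to[0,e^N]$ is nonincreasing and vanishes on $(e^N,\infty)$.

DEFINITION 2. A family $\mathcal F=\{f_y:y\in\mathcal Y\}$ of nonnegative functions is *tractable of size $m$* if the following hold.

- $\mathcal Y$ is a convex body of dimension at most $m$, given by a linear matrix inequality of order at most $m$. It lies between known concentric balls of radii $e^{-m}$ and $e^m$.
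- $f_y(x)$ is affine in $y$, with coefficients computable from $x$ at cost $m^{O(1)}$.
- A member $f_0\in\mathcal F$ is known such that $f\le mf_0$ for all $f\in\mathcal F$.

The first lemma is a finite-sample form of the optimality condition for maximum likelihood over a convex set [Bell and Cover (1980), Lindsay (1983)]. We set $0/0=0$.

LEMMA 2.1. *Let $\mathcal F$ be tractable of size $m$ and let $n\ge2$. At cost $(mn)^{O(1)}$ one can compute $\hat f\in\mathcal F$ such that, with probability at least $1-e^{-n^2}$, every $f\in\mathcal F$ satisfies*

$$\int\min(f/\hat f,\,n)\,dP\le1+\frac1n,\qquad\text{and hence}\qquad P(f>n\hat f)\le\frac2n .$$

PROOF. The sets $\{f>sf'\}$, with $f,f'\in\mathcal F$ and $s\ge0$, are positivity sets of a vector space of dimension at most $m+1$. Their Vapnik–Chervonenkis dimension is therefore at most $m+1$. With the stated probability, the empirical measure $\hat P$ of $(mn)^{O(1)}$ observations is within $1/(2n^2)$ of $P$ on all of them.

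Put $\omega=1/(8n)$, $t=\omega^3/m^2$ and $\bar f=(1-\omega)f+\omega f_0$. The concave function $y\mapsto\int_{\{f_0>0\}}\log(\bar f_y/f_0)\,d\hat P$ takes values in $[\log\omega,\log m]$. The ellipsoid method [Grötschel, Lovász and Schrijver (1988)] maximizes it to within $\omega t$ at the stated cost. Let $\hat f$ be the function $\bar f_y$ so obtained.

Given $f\in\mathcal F$, let $Z=\bar f/\hat f$ where $f_0>0$ and $Z=1$ elsewhere, so that $0\le Z\le m/\omega$. Comparing $\hat f$ with $(1-t)\hat f+t\bar f$ gives

$$\omega t\ge\int\log\big(1+t(Z-1)\big)\,d\hat P\ge t\int(Z-1)\,d\hat P-\frac{t^2m^2}{\omega^2}.$$

Hence $\int Z\,d\hat P\le1+2\omega$, and $\int f/\hat f\,d\hat P\le(1+2\omega)/(1-\omega)\le1+1/(2n)$. Finally,

$$\int\min(f/\hat f,n)\,dP=\int_0^nP(f>s\hat f)\,ds\le\int f/\hat f\,d\hat P+\frac1{2n}.\qquad\square$$

We next recall the moment relaxation of the unit ball [Lasserre (2001)]. Let $\mathcal L_d$ be the set of linear functionals $L$, defined on polynomials in $v\in\mathbb R^p$ of degree at most $2d$, such that

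$$L1=1,\qquad L(Q^2)\ge0\ \ (\deg Q\le d),\qquad L\big((1-\|v\|^2)Q^2\big)\ge0\ \ (\deg Q\le d-1).$$

Evaluation at any unit vector belongs to $\mathcal L_d$. For $1\le j\le d$ put

$$\|x\|_{L,j}=\big(L\langle v,x\rangle^{2j}\big)^{1/(2j)}.$$

The device of treating this quantity as a seminorm is taken from Diakonikolas, Hopkins, Pensia and Tiegel (2025).

LEMMA 2.2. *Let $L\in\mathcal L_d$ and $0<\eta<1/2$.*

(a) *$\|\cdot\|_{L,j}$ is a seminorm, and $\|x\|_{L,j}\le\|x\|$.*

(b) $\displaystyle\int\exp\Big(\frac{1-2\eta}2\|x\|_{L,d}^2\Big)\varphi_0(x)\,dx\le\eta^{-1}e^{d/\eta}.$

(c) *Suppose $a=\eta d$ is an integer, and let $u$ be a unit vector. There is $L'\in\mathcal L_d$ such that, whenever $x=\xi u+x^\perp$ with $x^\perp\perp u$ and $\xi\ne0$,*

$$\|x\|_{L',d}^2\ge\xi^2\left(\frac{\|x^\perp\|_{L,a}^2}{e\eta\,\xi^2}\right)^{\eta}.$$

(d) *The family $\{\|\cdot\|_{L,j}^{2j}:L\in\mathcal L_d\}$ is tractable of size $(p+2)^{O(d)}$.*

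PROOF. (a) The function $x\mapsto L\langle v,x\rangle^{2j}$ is even, nonnegative and homogeneous. It is convex, because its second derivative in a direction $z$ is $2j(2j-1)L\big((\langle v,x\rangle^{j-1}\langle v,z\rangle)^2\big)\ge0$. Its $2j$-th root is thus the gauge of a symmetric convex set. For $\|x\|=1$, apply $L$ to

$$1-\langle v,x\rangle^{2j}=\big(1-\|v\|^2+\|v-\langle v,x\rangle x\|^2\big)\sum_{i<j}\langle v,x\rangle^{2i}$$

to obtain $\|x\|_{L,j}\le1$.

(b) In the same way $L\|v\|^{2d}\le1$. For a standard normal vector $G$ it follows that $E\|G\|_{L,d}^{2d}=(2d-1)!!\,L\|v\|^{2d}\le(2d)^d$, so $E\|G\|_{L,d}\le\sqrt{2d}$.

The seminorm is 1-Lipschitz by (a). By Gaussian concentration, $Z=(\|G\|_{L,d}-\sqrt{2d})_+$ exceeds $s$ with probability at most $e^{-s^2/2}$. Hence $Ee^{(1-\eta)Z^2/2}\le1/\eta$. Now use $\|G\|_{L,d}^2\le Z^2/(1-\eta)+2d/\eta$ and $1-2\eta\le(1-\eta)^2$.

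(c) Let $v^\perp=v-\langle v,u\rangle u$ and $v_\pm=\sqrt{1-\eta}\,u\pm\sqrt\eta\,v^\perp$. Define

$$L'Q=\tfrac12L\big(Q(v_+)+Q(v_-)\big).$$

The maps $v\mapsto v_\pm$ are affine and $1-\|v_\pm\|^2=\eta(1-\|v\|^2+\langle v,u\rangle^2)$. Therefore $L'\in\mathcal L_d$.

In the binomial expansion of $L'\langle v,x\rangle^{2d}$ the odd terms cancel and the even terms are nonnegative. Keeping one of them,

$$L'\langle v,x\rangle^{2d}\ge\binom{2d}{2a}(1-\eta)^{d-a}\eta^a\,\xi^{2d-2a}\,\|x^\perp\|_{L,a}^{2a}.$$

Since $\binom{2d}{2a}\ge\eta^{-2a}$ and $(1-\eta)^{d-a}\ge e^{-a}$, taking $d$-th roots gives the claim.

(d) Parametrize $L$ by its values on the nonconstant monomials. These lie in $[-1,1]$ by the Cauchy–Schwarz inequality. Take as center the moments of a vector $V$ uniform on the unit ball. The two matrices defining $\mathcal L_d$ are then rational and positive definite, with bit size $(p+2)^{O(d)}$, which provides the inner ball. Finally, $f_0(x)=E\langle V,x\rangle^{2j}\ge(p+2)^{-j}\|x\|^{2j}$ by Jensen's inequality, and (a) applies. $\square$

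## 3. Locating the centers that matter.

In this section $n\ge\max(p,6)$ is an integer. The number $\eta$ is a small absolute constant with $1/\eta$ an integer, to be fixed in Lemma 3.1. Put

$$a=\lceil\eta^{-1}\log n\rceil,\qquad d=a/\eta,\qquad K_0=2\log(n^{16}/\eta)+2d/\eta .$$

All three quantities are $O(\log n)$.

### 3.1. *One step.*

Given $\mu\in\mathbb R^p$, apply Lemma 2.1 to the families $\{\|x-\mu\|_{L,j}^{2j}:L\in\mathcal L_d\}$, first with $j=a$ and then with $j=d$. This yields $L_1,L_2\in\mathcal L_d$ at cost $n^{O(\log n)}$. Write

$$\rho_1=\|\cdot\|_{L_1,a},\qquad\rho_2=\|\cdot\|_{L_2,d}.$$

Since $n^{1/d}\le n^{1/a}\le e^\eta$, the success of both fits implies that, for every $L\in\mathcal L_d$,

$$\begin{aligned}
P\big\{x:\|x-\mu\|_{L,a}^2>e^\eta\rho_1(x-\mu)^2\big\}&\le2/n,\\
P\big\{x:\|x-\mu\|_{L,d}^2>e^\eta\rho_2(x-\mu)^2\big\}&\le2/n.
\end{aligned}\tag{3}$$

Define

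$$q_\mu(x)=\eta e^{-d/\eta}\exp\Big(\frac{1-2\eta}2\rho_2(x-\mu)^2\Big)\varphi_\mu(x),$$

$$T_\mu(x)=\mu+\rho_1(x-\mu)\,\nabla\rho_1(x-\mu),$$

with $T_\mu(x)=\mu$ when $\rho_1(x-\mu)=0$. By Lemma 2.2(b), $q_\mu$ is a subdensity.

LEMMA 3.1. *The constant $\eta$ can be chosen so that the following holds under* (3). *Let $c\in\mathbb R^p$ and $r=\|c-\mu\|$. There is a set $Z(\mu,c)$, of probability at most $6/n$, such that every $x\notin Z(\mu,c)$ with $\varphi_c(x)>n^{-16}q_\mu(x)$ satisfies:*

(i) $|\langle x-\mu,c-\mu\rangle|\le3r^2+K_0$;

(ii) *if $\eta r^2\ge K_0$, then $\|T_\mu(x)-c\|\le r/20$.*

PROOF. We may suppose that $\mu=0$ and $r>0$. Put $u=c/r$ and write $x=\xi u+x^\perp$. Let $L'$ be obtained from $L_1$ and $u$ by Lemma 2.2(c). Apply both parts of (3) to evaluation at $u$, and the second part to $L'$. Outside a set $Z(\mu,c)$ of probability at most $6/n$ we obtain

$$\xi^2\le e^\eta\rho_1(x)^2,\qquad\xi^2\le e^\eta\rho_2(x)^2,\qquad\|x\|_{L',d}^2\le e^\eta\rho_2(x)^2.\tag{4}$$

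Since $2\log(\varphi_c/\varphi_0)(x)=\xi^2-(\xi-r)^2$, the hypothesis on $x$ gives

$$(1-2\eta)\rho_2(x)^2+(\xi-r)^2\le\xi^2+K_0.\tag{5}$$

Together with the second inequality in (4), this implies

$$(\xi-r)^2\le3\eta\xi^2+K_0.\tag{6}$$

For $\eta\le1/12$ it follows that $|\xi|\le2r+2\sqrt{K_0}$. Hence $|r\xi|\le3r^2+K_0$, which is (i).

Now let $K_0\le\eta r^2$. Then $|\xi|\le4r$, and (6) gives $|\xi-r|\le7\sqrt\eta\,r$. For small $\eta$ we therefore have $\xi\ge r/2$ and $K_0\le4\eta\xi^2$. By (5),

$$\rho_2(x)^2\le\frac{1+4\eta}{1-2\eta}\,\xi^2\le e^{7\eta}\xi^2 .$$

The third inequality in (4) now gives $\|x\|_{L',d}^2\le e^{8\eta}\xi^2$. Comparing with Lemma 2.2(c), we conclude that

$$\rho_1(x^\perp)^2\le e^9\eta\,\xi^2.\tag{7}$$

By (4), $\rho_1(x)>0$. Let $w=\nabla\rho_1(x)$. As $\rho_1$ is a seminorm, $\langle w,x\rangle=\rho_1(x)$ and $\langle w,z\rangle\le\rho_1(z)\le\|z\|$ for every $z$. In particular $\|w\|\le1$. By (4) and (7),

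$$e^{-\eta/2}\xi\le\rho_1(x)=\xi\langle w,u\rangle+\langle w,x^\perp\rangle\le\xi\big(\langle w,u\rangle+e^{9/2}\sqrt\eta\big).$$

Thus $\langle w,u\rangle\ge1-O(\sqrt\eta)$ and $\rho_1(x)=r(1+O(\sqrt\eta))$. Also $\|w-u\|^2\le2-2\langle w,u\rangle=O(\sqrt\eta)$. Consequently

$$\|T_0(x)-c\|=\|\rho_1(x)w-ru\|=O(\eta^{1/4})\,r .$$

It remains to fix $\eta$ so small that this is at most $r/20$. $\square$

### 3.2. *The iteration.*

Repeating the step would multiply the number of trial points in every round. We prevent this by keeping only the trial points nearest to some fresh observations.

PROPOSITION 3.1. *At cost $n^{O(\log n)}$ one can compute a positive subdensity $\bar q$ and a set $A$ of at most $n^3$ points with the following property, where $\log n\le K=O(\log n)$.*

*For each fixed $c\in B(0,e^n)$, with probability at least $1-e^{-n}$ there exist $\mu\in A$ and a set $E$ with $P(E)\le7/n$ such that every $x\notin E$ satisfies either*

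$$\varphi_c(x)\le\bar q(x)/n\tag{8}$$

*or*

$$\|c-\mu\|^2\le K\quad\text{and}\quad|\langle x-\mu,c-\mu\rangle|\le K.\tag{9}$$

PROOF. The algorithm maintains a list of subdensities. It starts from $A_0=\{0\}$, computes $q_0$ and $T_0$, and lists $q_0$. Round $i$, for $i=1,\dots,n$, has three steps.

1. Draw a batch of $n^3$ observations. Let $C_i$ consist of $A_{i-1}$ and all points $T_\mu(x)$ with $\mu\in A_{i-1}$ and $x$ in the batch.
2. Compute $q_\mu$ and $T_\mu$ for every new $\mu\in C_i$. List these $q_\mu$, and also $\varphi_{(\mu+\mu')/2}$ for all $\mu,\mu'\in C_i$.
3. Draw a second batch of $n^3$ observations. For each of them select a nearest point of $C_i$, and let $A_i$ be the set of selected points.

Let $A=A_n$ and let $\bar q$ be the average of the list. Since $|C_i|\le2n^6$, the list has at most $n^{15}$ members, and the cost is as stated.

Fix $c$. At any moment, call $x$ *exposed* if $\varphi_c(x)>n^{-16}q(x)$ for every $q$ listed so far. A point violating (8) is exposed at all times. Hence, if the exposed set ever has probability at most $7/n$, we take it as $E$ and are done.

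Just before each batch is drawn, consider the point closest to $c$ in $A_{i-1}$ (step 1) or in $C_i$ (step 3), together with its exceptional set from Lemma 3.1. Suppose that all fits so far have succeeded and that the exposed set has probability greater than $7/n$. The exposed, nonexceptional points then form a set of probability at least $1/n$, determined by the past. The batch misses it with probability at most $e^{-n^2}$.

There are $2n$ batches and at most $5n^7$ fits. Outside an event of probability $7n^7e^{-n^2}\le e^{-n}$, we may therefore suppose that every fit succeeds and every batch contains such a point.

Let $r_i$ be the distance from $c$ to $A_i$. Let $\mu'$ be the point of $C_i$ closest to $c$. By Lemma 3.1(ii), and because $A_{i-1}\subset C_i$,

$$r':=\|\mu'-c\|\le\max\big(r_{i-1}/20,\ \sqrt{K_0/\eta}\big).$$

The second batch contains an exposed $x\notin Z(\mu',c)$. By Lemma 3.1(i),

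$$\|x-\mu'\|^2-\|x-c\|^2=2\langle x-\mu',c-\mu'\rangle-r'^2\le5r'^2+2K_0 .$$

Let $\mu''\in A_i$ be the point selected by $x$, and let $\bar\mu=(\mu'+\mu'')/2$. The point $x$ is exposed, $\varphi_{\bar\mu}$ is listed, and $\|x-\mu''\|\le\|x-\mu'\|$. Therefore

$$\|x-c\|^2-K_0\le\|x-\bar\mu\|^2\le\|x-\mu'\|^2-\tfrac14\|\mu'-\mu''\|^2 .$$

The last two displays give $\|\mu'-\mu''\|^2\le20r'^2+12K_0$. Hence

$$r_i\le6r'+4\sqrt{K_0}\le0.3\,r_{i-1}+10\sqrt{K_0/\eta}.$$

As $r_0\le e^n$, we obtain $r_n\le r_*:=1+15\sqrt{K_0/\eta}$. Take $\mu\in A$ closest to $c$, $E=Z(\mu,c)$ and $K=3r_*^2+K_0$. By Lemma 3.1(i), every $x\notin E$ that violates (8) satisfies (9). $\square$

## 4. The main result.

Under (9), a component can be dominated, almost without loss of mass, by a density built from squares of low-degree polynomials. Densities of the type in part (a) below go back to Gallant and Nychka (1987). The polynomial in part (b) is constructed as in Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2010).

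LEMMA 4.1. *Let $0<\delta\le1/20$, $K\ge\log(1/\delta)$ and $\|c\|^2\le K$. Put $G_c=\{x:|\langle x,c\rangle|\le K\}$.*

(a) *There is a probability density $f=Q^2\varphi_0$, with $Q$ a polynomial of degree $O(K)$, such that $\varphi_c\le e^{3\delta}f$ on $G_c$.*

(b) *Let $S_l=\{x:l\delta\le\|x\|^2<(l+1)\delta\}$ for the integers $0\le l\le(p+2K)/\delta$. There is a probability density $f=\sum_lI_{S_l}Q_l^2$, with polynomials $Q_l$ of degree $O(K^4/\delta^2)$, such that the uniform density on $B(c,\sqrt p)$ is at most $e^{3\delta}f$ on $G_c$.*

PROOF. (a) Put $y=\frac12\langle x,c\rangle-\frac14\|c\|^2$, so that $\varphi_c=e^{2y}\varphi_0$. Let $R$ be the Taylor polynomial of $e^y$ of degree $D=\lceil8K\rceil$. Then

$$|e^y-R(y)|\le2^{-D}e^{2|y|}\qquad\text{and}\qquad2^{-D}e^{3K}\le\delta/2 .$$

On $G_c$ we have $|y|\le K$, so $R(y)\ge(1-\delta/2)e^y$ there. Moreover $\int e^{4|y|}\varphi_0\le2e^{3K}$, so the norm of $R(y)$ in $L^2(\varphi_0)$ is at most $1+\delta/2$. Let $Q$ be $R(y)$ divided by this norm.

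(b) Let $v$ be the volume of $B=B(c,\sqrt p)$. A ball of squared radius $p+s$ has volume at most $ve^{s/2}$. The shells $S_l$ thus have total volume at most $ve^{K+1}$, and they cover $B\cap G_c$.

Put $y=2\langle x,c\rangle$ and $y_l=l\delta+\|c\|^2-p$. For $x\in S_l$,

$$x\in B\ \Longrightarrow\ y\ge y_l,\qquad\qquad y\ge y_l-\delta\ \Longrightarrow\ \|x-c\|^2\le p+2\delta.\tag{10}$$

Let $\zeta=\delta e^{-K-1}/4$ and $W\ge2K$. Consider the function equal to $1/8$ to the left of $y_l-\delta$, equal to $7/8$ to the right of $y_l$, and linear in between. By Jackson's theorem it is approximated within $1/8$ on $[-W,W]$ by a polynomial of degree $O(W/\delta)$. Compose that polynomial with

$$z\mapsto\Pr\{\mathrm{Bin}(\nu,z)\ge\nu/2\},\qquad\nu=\lceil8\log(1/\zeta)\rceil .$$

The result is a polynomial $R_l$ of degree at most $D=\lceil CWK/\delta\rceil$, with $C\ge1$ absolute. On $[-W,W]$ it takes values in $[0,1]$. By Hoeffding's inequality it is at least $1-\zeta$ there for $y\ge y_l$, and at most $\zeta$ for $y\le y_l-\delta$. Outside $[-W,W]$, the extremal property of Chebyshev polynomials gives $|R_l(y)|\le(2|y|/W)^D$. For all real $y$, therefore,

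$$R_l(y)^2\le I_{\{y\ge y_l-\delta\}}+\zeta+(2y/W)^{2D}.\tag{11}$$

A coordinate of a uniform unit vector has $2D$-th moment at most $(2D/p)^D$, and $\|x\|^2\le4Kp$ on every shell. The mean over $S_l$ of the last term in (11) is hence at most $(128K^2D/W^2)^D$. Take $W=C'K^3/\delta$ with $C'$ a large absolute constant. This mean is then at most $e^{-D}\le\zeta$, and $D=O(K^4/\delta^2)$.

By (10) and (11), the function $F=\sum_lI_{S_l}R_l(y)^2$ satisfies

$$\int F\,dx\le ve^\delta+2\zeta ve^{K+1}\le ve^{2\delta},$$

while $F\ge(1-\zeta)^2\ge e^{-\delta}$ on $B\cap G_c$. Take $f=F/\int F$. $\square$

THEOREM 4.1. *Let $N\ge\max(k,p,2)$ and $1/N\le\varepsilon\le1$. Let $\mathcal G$ be either of the classes $\mathcal N$, $\mathcal S$ of Definition 1. There is an algorithm which, for every distribution $P$ on $\mathbb R^p$, returns a positive subdensity $\hat g$ with the following property. With probability at least $1-e^{-N}$, for every $g\in\mathcal G$ there is a Borel set $E_g$ such that*

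$$P(E_g)\le\frac1N\qquad\text{and}\qquad\int_{E_g^c}\frac g{\hat g}\,dP\le1+\varepsilon.\tag{12}$$

*The cost is $N^{O(\log N)}$ for $\mathcal N$ and $N^{O(\varepsilon^{-2}\log^4N)}$ for $\mathcal S$.*

PROOF. Put $\delta=\varepsilon/20$.

*Discretization.* Let $s_0=\delta e^{-N}/(6N)$ and $s_l=s_0e^{l\delta/p}$. Let $\mathcal R$ be the set of those $s_l$, $l\ge0$, that do not exceed $e^{N+1}$. Let $\mathcal C$ be a smallest $(s_0\delta/p)$-net of $B(0,e^N)$; it is used only in the analysis. Both $|\mathcal R|$ and $\log|\mathcal C|$ are $N^{O(1)}$.

For $c\in\mathcal C$ and $s\in\mathcal R$, define the *elementary density* with center $c$ and scale $s$ as follows. It is normal with covariance $s^2I$ if $\mathcal G=\mathcal N$, and uniform on $B(c,s)$ if $\mathcal G=\mathcal S$. We claim that every $g\in\mathcal G$ is bounded by $e^{3\delta}$ times a mixture of at most $k|\mathcal R|$ elementary densities.

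For a normal component with parameters $(c,\sigma)$, choose $s\in\mathcal R$ with $e^{\delta/p}\le s/\sigma\le e^{2\delta/p}$, and the point $c'\in\mathcal C$ nearest to $c$. The ratio of the two densities is everywhere at most

$$(s/\sigma)^p\exp\frac{\|c-c'\|^2}{2(s^2-\sigma^2)}\le e^{3\delta}.$$

For a component $h(\|x-c\|)$, raise the profile to $h(0)$ on $[0,s_0]$ and to $h(s_{l-1})$ on each $(s_{l-1},s_l]$. The first piece has mass at most $\delta/k$, because unit balls have volume less than 6. Elsewhere the new profile is at most $h(e^{-\delta/p}\,\cdot)$, whose mass is $e^\delta$ times the original one. The new component is a nonnegative combination of indicators of balls $B(c,s_l)$, and $B(c,s_l)\subset B(c',s_{l+1})$. After these enlargements the total mass of the $k$ components is at most $e^\delta(e^\delta+\delta)\le e^{3\delta}$. This proves the claim.

*Construction.* Let $n=N^C$, with $C$ a large absolute integer. For each $s\in\mathcal R$, rescale the data so that the elementary densities of scale $s$ become normal with identity covariance, or uniform on balls of radius $\sqrt p$. Their centers then lie in $B(0,e^n)$. Apply Proposition 3.1 at this scale.

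At each point $\mu$ returned, place the weight function $\varphi_\mu$ if $\mathcal G=\mathcal N$, or the weight functions $I_{\mu+S_l}$ if $\mathcal G=\mathcal S$. Now return to the original coordinates. Let $q^*$ be the average over the scales of the subdensities $\bar q$. Let $\mathcal F$ be the convex hull of all probability densities $wQ^2$, where $w$ is one of the $N^{O(1)}$ weight functions and $Q$ is a polynomial of degree at most $D$. Here $D$ is the degree bound in Lemma 4.1, namely $O(\log N)$ or $O(\varepsilon^{-2}\log^4N)$.

The moments of each $w$ are explicit. We can therefore compute a vector $\psi_w$ whose entries form an orthonormal basis of $\{\sqrt w\,Q:\deg Q\le D\}$ in $L^2(dx)$. Then

$$\mathcal F=\Big\{\sum_w\psi_w'Y_w\psi_w:\ Y_w\succeq0,\ \sum_w\operatorname{tr}Y_w=1\Big\}.$$

This family is tractable of size $N^{O(D)}$, with $f_0$ obtained by taking all $Y_w$ equal to the same multiple of the identity. Let $\hat f$ be given by Lemma 2.1, and put

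$$\hat g=(1-\delta)\hat f+\delta q^*.$$

This is a positive subdensity, computed at the stated cost.

*Verification.* For large $C$ we have $(|\mathcal C||\mathcal R|+1)e^{-n}\le e^{-N}$. We may thus suppose that the last fit succeeded and that Proposition 3.1 holds for every elementary density.

By Stirling's formula, the uniform density on $B(c,\sqrt p)$ is at most $O(\sqrt p)\,\varphi_c$. In either case, then, (8) bounds the elementary density by $O(\sqrt p\,|\mathcal R|/n)\,q^*\le\delta^2q^*$. Under (9), Lemma 4.1 applies. For every elementary density $u$ there is consequently $f_u\in\mathcal F$ such that

$$u\le e^{3\delta}f_u+\delta^2q^*$$

outside a set of probability $7/n$.

By the claim and the convexity of $\mathcal F$, every $g\in\mathcal G$ admits $f\in\mathcal F$ with

$$g\le e^{6\delta}f+e^{3\delta}\delta^2q^*$$

outside a set of probability $7k|\mathcal R|/n$. Let $E_g$ be the union of this set with $\{f>n\hat f\}$. For large $C$ we have $P(E_g)\le1/N$ and $1/n\le\delta$. By Lemma 2.1,

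$$\int_{E_g^c}\frac g{\hat g}\,dP\le\frac{e^{6\delta}(1+1/n)}{1-\delta}+e^{3\delta}\delta\le1+20\delta.\qquad\square$$

REMARK 4.1. Property (12) is an approximate version of the condition that characterizes maximum likelihood over the convex hull of $\mathcal G$. It is obtained here without optimizing over $\mathcal G$. The algorithm does not estimate mixture parameters, and a center satisfying (8) may never be found.

REMARK 4.2. A polynomial cost should not be expected for (12). If $P$ has density $\varphi_0$, every subdensity satisfies $P(\hat g\ge t\varphi_0)\le1/t$. Suppose instead that $P$ contains a component $\varphi_c$, $\|c\|\le e^N$, of weight $b\ge8/N$. Then (12) forces $\hat g\ge b\varphi_c/8$ on at least half of that component. The theorem therefore detects the component once $\|c\|^2$ is a large multiple of $\log(2/b)$. For this task, Diakonikolas, Kane and Stewart (2018) give superpolynomial lower bounds in the statistical query model. This is only evidence; we prove no lower bound here.

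## 5. Examples and applications.

*Likelihood under arbitrary misspecification.* The following corollary contains (2) as the case $\alpha=0$.

COROLLARY 5.1. *In the setting of Theorem 4.1, suppose that $P$ is concentrated on $B(0,e^N)$. At the costs stated there, one can compute a subdensity $\hat g$ such that, with probability at least $1-e^{-N}$,*

$$\int\tau\log\frac g{\hat g}\,dP\le(1-\alpha)\log\frac1{1-\alpha}+\varepsilon\tag{13}$$

*simultaneously for all $g\in\mathcal G$, all $\alpha\in[0,1)$ and all trimming functions $\tau$ with $\int\tau\,dP=1-\alpha$. For $\mathcal G=\mathcal S$, the profiles need not vanish beyond $e^N$.*

PROOF. Apply the theorem with $N'=N^C$ and $\varepsilon/4$ in place of $N$ and $\varepsilon$. The profiles can be cut off at $2e^N$ without changing $g$ on the support of $P$. Form $\hat g$ by mixing the output with the uniform density on $B(0,e^N)$, giving the latter weight $\varepsilon/4$. On that ball, $\log(g/\hat g)\le O(N^2)$.

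Put $Y=g/\hat g$ outside $E_g$ and $Y=1$ on $E_g$. Then $\int Y\,dP\le1+2\varepsilon/3+1/N'$. By Jensen's inequality,

$$\int\tau\log Y\,dP\le(1-\alpha)\log\frac{\int Y\,dP}{1-\alpha}.$$

The set $E_g$ contributes at most $O(N^2)/N'$ to the left side of (13). A large $C$ completes the proof. $\square$

*Generalized trimmed $k$-means.* Let $P$ and $\hat g$ be as in Corollary 5.1, with $\mathcal G=\mathcal S$. Let $\Phi\ge0$ be any nondecreasing penalty for which $Z_\Phi=\int e^{-\Phi(\|x\|)}dx$ lies in $[e^{-N},\infty)$.

Projecting the centers onto $B(0,e^N)$ does not increase (1). For centers in that ball, apply (13) to $g=(kZ_\Phi)^{-1}\sum_ie^{-\Phi(\|x-c_i\|)}$. We obtain

$$\frac1{1-\alpha}\int\tau\,(-\log\hat g)\,dP\le V_\Phi^\tau(M)+\log\frac{kZ_\Phi}{1-\alpha}+\frac\varepsilon{1-\alpha}$$

for all $M$, $\alpha$, $\tau$ and $\Phi$ at once. The logarithmic term is the normalization that turns $e^{-\Phi}$ into a cluster of mass $(1-\alpha)/k$. A single subdensity, computed without choosing a penalty or a trimming level, thus attains the trimmed likelihood of each of these generalized trimmed $k$-means up to $\varepsilon/(1-\alpha)$.

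*Robust density estimation.* Maximum likelihood over a convex model is known to be robust in Hellinger distance [Baraud and Birgé (2018)], and (12) preserves this property. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$.

COROLLARY 5.2. *Let $P$ have a density $f$. On the event of Theorem 4.1, every probability density $g\in\mathcal G$ satisfies*

$$H(f,\hat g)\le2H(f,g)+\sqrt\varepsilon+3N^{-1/4}.$$

PROOF. Put $h=\sqrt{fg}\,I_{E_g^c}$. Outside $E_g$ it lies between $f$ and $g$, so $H(f,h)^2\le H(f,g)^2+1/N$. By the Cauchy–Schwarz inequality, $\int h\ge\int\sqrt{fg}-N^{-1/2}$. By (12), $\int h^2/\hat g\le1+\varepsilon$. Hence

$$H(h,\hat g)^2\le\int\frac{(h-\hat g)^2}{\hat g}\le2+\varepsilon-2\int h\le H(f,g)^2+\varepsilon+2N^{-1/2}.$$

The triangle inequality gives the result. $\square$

*Tolerance zones.* Let $\hat g$ be given by Theorem 4.1 with $\mathcal G=\mathcal S$ and $\varepsilon=1$, at cost $N^{O(\log^4N)}$. For $1/N\le\alpha<1$, let $\hat S_\alpha=\{\hat g\ge\hat t_\alpha\}$. Here $\hat t_\alpha$ is the largest level for which this set contains a proportion at least $1-\alpha+1/N$ of $N^3$ fresh observations.

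COROLLARY 5.3. *For every $P$, with probability at least $1-2e^{-N}$, the following hold for all $\alpha\in[1/N,1)$.*

(i) $P(\hat S_\alpha)\ge1-\alpha$.

(ii) *Let $U$ be a union of $k$ balls contained in $B(0,e^N)$, whose volumes add up to $v\ge e^{-N}$. If $\beta>0$ and $P(U)\ge1-\alpha+\beta+3/N$, then $\hat S_\alpha$ has volume at most $2v/\beta$.*

PROOF. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical and true probabilities of all level sets of $\hat g$ differ by at most $1/N$, except with probability $2e^{-2N}\le e^{-N}$. This gives (i).

For (ii), the sum of the indicators of the balls, divided by $v$, belongs to $\mathcal S$. By (12) and Markov's inequality,

$$P\big(U\cap\{\hat g<\beta/(2v)\}\big)\le\beta+1/N .$$

Hence $\hat t_\alpha\ge\beta/(2v)$. The volume bound follows from $\int\hat g\le1$. $\square$

The optimal zones of G-G-M (1999) are unions of $k$ balls, so (ii) applies to them within the stated range. Relative to the volume of $U$ itself, the factor is at most $2k/\beta$, and at most $2/\beta$ when the balls are disjoint. Unlike the factor of Gao, Shan, Srinivas and Vijayaraghavan (2025), it does not depend on the dimension, and $k$ may grow with $p$. The price is a quasi-polynomial cost where theirs is polynomial.

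*Sketch of the algorithm.* At each scale of a geometric grid, trial centers are repeatedly moved by the maps $T_\mu$ and thinned by nearest-point selection. The subdensities met along the way are averaged into $q^*$. One last convex likelihood fit, over squared polynomials around the surviving centers, gives $\hat f$. The output is $(1-\delta)\hat f+\delta q^*$. The absolute constants in the exponents are large, so the procedure establishes what is computable and is not proposed for routine use.
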